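\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}
\title{Nearly exponential tail estimates for a black-box variant of\\ Randomized Incremental Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clarkson and Shor gave a general bound on the expected running time of randomized incremental construction (RIC). The bound need not hold with high probability: Sen showed that the conflict graph algorithm can exceed it by an unbounded factor with probability about $n^{-1/2}$.

We show that a black-box modification repairs this at the price of a constant factor. Take any configuration space of bounded degree on $n$ objects whose insertion routine satisfies the usual update condition. Suppose that every set of at most $r$ objects has at most $M(r)$ conflict-free configurations, for a known function $M$. For each fixed $\varepsilon>0$ we give a Las Vegas algorithm that computes the final structure in time $O(n\log n+n\sum_r M(r)/r^2)$ with probability at least $1-\exp(-n^{1-\varepsilon})$. This is the worst-case form of the Clarkson--Shor bound; its output-sensitive forms are not covered. The algorithm makes a constant number of incremental passes, each of which may abandon a few objects, and combines them by a vote. Among the consequences are $O(n\log n)$ bounds, with this probability, for abstract Voronoi diagrams and for unions of pseudo-disks of constant complexity.
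\end{abstract}

\section{Introduction}

Randomized incremental construction builds a geometric structure by inserting the input objects in random order and repairing the structure after each insertion. It goes back to Mulmuley \cite{Mu90} and to Clarkson and Shor \cite{CS89}. Much of its appeal is that one abstract theorem bounds the expected running time for a long list of problems. This paper gives an abstract theorem of the same kind for the tail of the running time.

A \emph{configuration space} consists of a set $S$ of $n$ objects and a set of configurations. Each configuration $\sigma$ has a defining set $D(\sigma)\subseteq S$ and a conflict list $\ell(\sigma)\subseteq S\setminus D(\sigma)$. We assume \emph{bounded degree}: there are constants $d,b\ge1$ such that $|D(\sigma)|\le d$ and at most $b$ configurations share a defining set. The \emph{name} of $\sigma$ is its sorted defining set together with a tag in $\{1,\dots,b\}$. For $R\subseteq S$ and $r\ge 1$ let
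\[
\Pi^0(R)=\{\sigma: D(\sigma)\subseteq R,\ \ell(\sigma)\cap R=\emptyset\},
\qquad M(r)=\max_{|R|\le r}|\Pi^0(R)| .
\]
The task is to compute $\Pi^0(S)$.

An \emph{insertion routine} maintains $\Pi^0(R)$ for the set $R$ of inserted objects. It also maintains the \emph{conflict graph}, which joins each $\sigma\in\Pi^0(R)$ to the waiting objects in $\ell(\sigma)$. We assume a deterministic routine with the following operations.
\begin{quote}
(i) \emph{Start} with $R=\emptyset$ and any set $Y\subseteq S$ of waiting objects, in time $O(1+|Y|)$.

(ii) \emph{Insert} a waiting object and report the names of the new configurations. The time is $O(1)$ plus $O(1)$ for each edge of the conflict graph at a destroyed configuration.

(iii) \emph{Discard} a waiting object, in time $O(1)$ plus $O(1)$ for each of its edges.
\end{quote}
Item (ii) is the \emph{update condition} of \cite{CS89}, and (iii) only unlinks edges. Insertion in random order takes expected time $O(n+n\sum_r M(r)/r^2)$ \cite{CS89}.

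Tail estimates have been much harder to obtain. Clarkson, Mehlhorn and Seidel \cite{CMS93} bounded the tail of the number of configurations created. Mehlhorn, Sharir and Welzl \cite{MSW93} treated segments with many crossings. Sen \cite{Sen} used Freedman's inequality to obtain inverse polynomial tails for Delaunay triangulations and trapezoidal maps, at a logarithmic factor above the expected work.

Sen also showed that some loss is unavoidable. On certain sets of disjoint segments the conflict graph algorithm does $\Omega(n\log n\log\log n)$ work with probability $\Omega(n^{-1/2})$. Independent restarts \cite{AGMKW96} help only to a limited extent. A budget of $O(n\log n)$ allows $O(\log n)$ runs that are long enough to finish, so on these inputs the failure probability stays above $\exp(-O(\log^2 n))$.

Sen concluded that the algorithm itself has to change. This leaves open whether one change can serve the whole framework without slowing it down. We show that it can.

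\begin{theorem}\label{main}
Fix $d$, $b$ and $0<\varepsilon<1$. Suppose we are given a configuration space of bounded degree on $n\ge2$ objects, an insertion routine satisfying (i)--(iii), and a number
\[
W\ \ge\ n\log n+n\sum_{r\ge1}\frac{M(r)}{r^2}.
\]
There is a randomized algorithm that accesses the space only through the routine, always outputs $\Pi^0(S)$, and has running time $T$ with
\[
\Pr[\,T>CtW\,]\ \le\ \exp(-t\,n^{1-\varepsilon})\qquad\text{for all } t\ge1 .
\]
The constant $C$ depends only on $d$, $b$, $\varepsilon$ and the constants in (i)--(iii).
\end{theorem}

If $M(r)=O(r)$ we may take $W=O(n\log n)$. If $M(r)=O(r^\alpha)$ with $\alpha>1$ we may take $W=O(n^\alpha)$. In the second case the budget pays for only a constant number of ordinary runs.

\medskip\noindent{\bf Remark.} As in the tail estimate of \cite{CMS93}, $M(r)$ is a worst-case size. The expected time bound also holds with the average size over random subsets in place of $M(r)$. We do not prove that version of Theorem~\ref{main}; see Section~\ref{sec:further}.

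\subsection{Main techniques and organization}

The plain algorithm is slow when the same waiting objects are moved again and again between long conflict lists. Our first step, in Section~\ref{sec:freeze}, is to \emph{freeze} each new configuration with a small probability, roughly proportional to the length of its list. The objects on that list are dropped from the current pass. A long run with few freezings is then unlikely. Many freezings are also unlikely, because frozen configurations are never destroyed, so they must all coexist in one structure. The inserted objects no longer form a uniform sample and backward analysis does not apply. We replace it by a weighted count of the possible frozen families, prepared in Section~\ref{sec:tools}.

After $r$ insertions, freezing gives a failure probability of about $\exp(-r/n^{O(\varepsilon)})$. This is too weak for small $r$, but short runs are cheap to test on a sample. In Section~\ref{sec:poll} we choose the early random decisions by a knockout tournament.

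A pass now builds the structure of all but a small fraction of the objects. In Section~\ref{sec:vote} we raise the weights of the dropped objects between passes, so that each object is dropped only $O(1)$ times. A true configuration then appears in nearly every pass and a false one in very few. Section~\ref{sec:appl} gives applications. The Appendix accounts for the running time.

Several ingredients are borrowed. Insertion in rounds of doubling size, in a fixed order within each round, is from Amenta, Choi and Rote \cite{ACR03}. Lemma~\ref{count} applies to families the comparison with a sparser sample that \cite{CS89,CF90} apply to single configurations. Testing a random choice on a sample is the polling idea of Reif and Sen \cite{RS92}. Grossman and Moshkovitz \cite{GM16} use such tests as a general method of amplification, and continuing only the better partial runs resembles the method of Aldous and Vazirani \cite{AV94}. The reweighting follows Clarkson \cite{Cl95}. To our knowledge, freezing and its combination with a vote are new.

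\section{Basic tools}\label{sec:tools}

We use a real RAM that can draw a uniform real from $[0,1]$, or a uniform integer from a given range, in unit time. Logarithms are binary.

We assume that $n$ exceeds a constant depending on $d,b,\varepsilon$; smaller inputs are handled by plain insertion. We add objects that define nothing and conflict with nothing until $n$ is a power of two. After increasing $W$ by a constant factor, its hypothesis still holds and $W/n$ is an integer. Since $M(r)\le b(n+1)^d$, we may also assume $W\le n^{d+2}$.

The function $M$ is nondecreasing, so $\sum_{r=s}^{2s-1}M(r)/r^2\ge M(s)/(2s)$. Hence, for every integer $c\ge1$,
\begin{equation}\label{dyadic}
n\sum_{i\ge0}\frac{M(c2^i)}{2^i}\le 2cW .
\end{equation}
The terms with $r\ge n$ show that $M(n)\le W$.

We use two standard inequalities. A sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$ (Chernoff). The average of $s$ independent variables in $[0,H]$ differs from its mean by more than $\eta$ with probability at most $2\exp(-2s\eta^2/H^2)$ (Hoeffding).

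Until Section~\ref{sec:vote} each object $x$ has a fixed integer weight $w(x)\ge1$. We write $w(X)=\sum_{x\in X}w(x)$ and assume
\[
w(S)\le 2n .
\]
Let $I=\log n$ and $p_i=2^i/n$ for $0\le i\le I$. For a family $\C$ of configurations, $D(\C)$ and $\ell(\C)$ denote the unions of the defining sets and of the conflict lists.

Let $B$ and $X$ be disjoint subsets of $S$. Later, $B$ will consist of objects known to be inserted and $X$ of objects known to be dropped. Call $\C$ \emph{admissible for} $(B,X,u)$ if
\[
D(\C)\cap X=\emptyset,\qquad \ell(\C)\cap(B\cup D(\C))=\emptyset,\qquad |B\cup D(\C)|\le u ,
\]
and put
\[
\pi_i(\C\mid B,X)=e^{-p_i\,w(\ell(\C)\setminus X)/4}\prod_{x\in D(\C)\setminus B}\min\{1,2p_iw(x)\}.
\]

\begin{lemma}\label{count}
For all $m\ge0$, the sum of $\pi_i(\C\mid B,X)$ over the families of $m$ configurations that are admissible for $(B,X,u)$ is at most
\[
2\,\frac{\big(16^d M(u+2^i)\big)^m}{m!}.
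\]
\end{lemma}

\begin{proof}
Form a random set $R$ by including each $x\in S\setminus(B\cup X)$ independently with probability
\[
1-e^{-p_iw(x)/4}\ \ge\ \tfrac12\min\{1,p_iw(x)/4\}\ \ge\ \tfrac1{16}\min\{1,2p_iw(x)\}.
\]
For an admissible $\C$ of size $m$, let $G_\C$ be the event that
\[
D(\C)\setminus B\subseteq R,\qquad (\ell(\C)\setminus X)\cap R=\emptyset,\qquad |R\setminus D(\C)|\le 2^i .
\]
The first two conditions concern disjoint subsets of $S\setminus(B\cup X)$. They hold together with probability at least $16^{-dm}\pi_i(\C\mid B,X)$. Given that they hold, the mean of $|R\setminus D(\C)|$ is at most $p_iw(S)/4\le 2^i/2$. By Markov's inequality,
\[
\Pr[G_\C]\ge \tfrac12\,16^{-dm}\,\pi_i(\C\mid B,X).
\]
On $G_\C$ we have $\C\subseteq\Pi^0(B\cup R)$ and $|B\cup R|\le u+2^i$. So each outcome $R$ lies in at most $\binom{M(u+2^i)}{m}$ of these events. Summing over $\C$ proves the lemma.
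\end{proof}

The bound does not depend on $B$ or $X$. This is where the worst-case nature of $M$ matters.

\section{Incremental construction with freezing}\label{sec:freeze}

Let $k$ be the least power of $4$ with $k\ge n^{\varepsilon/(21d)}$. Since $n$ is large, $k$ exceeds any fixed power of $\log n$. Define $\tau$, $a_i$ and the round numbers $i_0<i_1<I$ by
\[
\tau=\frac{k^3W}{n},\qquad a_i=\frac{k\,p_i}{\tau},\qquad 2^{i_0}=k^4,\qquad 2^{i_1}=\frac{n}{k^{16d}} .
\]
A run has rounds $0,1,\dots,I$. Rounds $0,\dots,i_0$ form its \emph{opening}.

Each object $x$ owns $w(x)$ \emph{tokens}. In round $i$ each token is \emph{drawn} with probability $p_i$, and an object is \emph{called} if one of its tokens is drawn. In round $i>i_0$ each pair $(t,m)$, where $t$ is a token and $1\le m\le\tau$, is \emph{marked} with probability $a_i$.

A \emph{seed of depth $j$} is an outcome of these choices for rounds $0,\dots,j$. It is \emph{fresh} if all the choices are made independently. A seed of depth $j$ determines the run of Figure~\ref{fig:run} through round $j$.

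\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
Initially every object $y$ is \emph{live} and has counters $c_0(y)=c(y)=0$.

For $i=0,\dots,I$, go through the objects $x$ in index order. If $x$ is live and is called in round $i$:
\begin{enumerate}
\item Insert $x$. It is no longer live.
\item Take the new configurations $\sigma$ in lexicographic order of their names. For each, let $L$ be the set of objects of $\ell(\sigma)$ that are live at that moment.
\begin{enumerate}
\item If $i\le i_0$, add $1$ to $c_0(y)$ for every $y\in L$.
\item If $i>i_0$, \emph{inspect} $\sigma$ as follows. Add $1$ to $c(y)$ for every $y\in L$. If some $y\in L$ has a token $t$ with $(t,c(y))$ marked in round $i$, then $\sigma$ is \emph{frozen} and all objects of $L$ are \emph{blocked}. Otherwise every $y\in L$ with $c(y)=\tau$ \emph{expires}.
\end{enumerate}
\end{enumerate}
An object that is blocked or expires is \emph{dropped} at once: it is discarded and is no longer live.
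\end{minipage}}
\caption{A run with freezing.}\label{fig:run}
\end{figure}

Since $p_I=1$, every object is eventually inserted or dropped. Expiry keeps the cost of each object bounded, which will let us estimate the total cost from a sample.

We measure work and losses by one \emph{score}:
\[
\varphi(y)=c_0(y)+c(y)+\frac{kW}{n}\cdot\mathbf 1[y\text{ is blocked}],
\qquad \Phi=\sum_{y\in S}w(y)\varphi(y).
\]
The score never decreases. Let $\Phi_j$ be its value at the end of round $j$. Every dropped object has $\varphi(y)\ge kW/n$, so
\begin{equation}\label{dropped}
w(\text{dropped objects})\le \frac{\Phi}{W}\cdot\frac nk .
\end{equation}
Our goal is a run with $\Phi_I\le AW$, where
\[
A_0=30(d+1)16^{d+1},\qquad A=A_0+3+18\cdot16^{d+1}.
\]

A seed is \emph{regular} if its opening has at most $8\cdot2^{i_0}$ draws in total, and each later round $i$ has at most $4\cdot2^i$ draws and at most $4k2^i$ marks. Each limit is at least twice the corresponding mean. By the Chernoff bound, a fresh opening is irregular with probability at most $1/20$, and a fresh round $i>i_0$ with probability at most $\exp(-2^i/k^3)$. For a regular seed of depth $j$,
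\begin{equation}\label{few}
\text{at most $8\cdot 2^i$ objects are inserted by the end of round $i$, for $i_0\le i\le j$.}
\end{equation}
In particular $c_0(y)\le b(8k^4+1)^d\le k^{5d}$, and therefore
\begin{equation}\label{range}
\varphi(y)\le 3k^{5d}\,W/n .
\end{equation}

\begin{lemma}\label{opening}
For a fresh seed, $\Pr[\Phi_{i_0}>A_0W]\le1/10$.
\end{lemma}

\begin{proof}
Nothing is dropped in the opening, so $\Phi_{i_0}$ is the sum of $w(\ell(\sigma))$ over the configurations created in it. If $\sigma$ is created in round $i$, then every object of $D(\sigma)$ is called in some round up to $i$, and no object of $\ell(\sigma)$ is called in round $i-1$. This has probability at most
\[
e\cdot e^{-p_iw(\ell(\sigma))/2}\prod_{x\in D(\sigma)}\min\{1,2p_iw(x)\}.
\]
The factor $e$ covers $i=0$, where the second condition is empty and $p_0w(S)\le2$.

Now use $v\le(4/p_i)e^{p_iv/4}$ with $v=w(\ell(\sigma))$. Lemma~\ref{count} with $m=1$, $B=X=\emptyset$ and $u=d$, followed by \eqref{dyadic}, gives
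\[
\E[\Phi_{i_0}]\le\sum_{i\le i_0}\frac{4e}{p_i}\cdot2\cdot16^dM\big((d+1)2^i\big)\le e(d+1)16^{d+1}W .
\]
Markov's inequality finishes the proof.
\end{proof}

We allow round $j>i_0$ to raise the score by
\[
\theta_j=\frac{W}{\log n}+\frac{8\cdot16^d}{p_j}\sum_{i\le j}M(9\cdot2^i).
\]
Since $\sum_{j\ge i}1/p_j\le 2n/2^i$, inequality \eqref{dyadic} gives
\begin{equation}\label{thetas}
\sum_{j=i_0+1}^{I}\theta_j\le(1+18\cdot16^{d+1})\,W .
\end{equation}
The next lemma is the main step of the paper.

\begin{lemma}\label{round}
Let $i_0<j\le I$. The probability that a fresh seed of depth $j$ is regular and has both $\Phi_{j-1}\le AW$ and $\Phi_j-\Phi_{j-1}>\theta_j$ is at most $\exp(-2^j/k^3)$.
\end{lemma}

\begin{proof}
Let $\Ev$ be the larger event in which regularity is replaced by \eqref{few}. It is determined by the course of the run through round $j$.

\medskip\noindent\emph{Step 1: expired objects.}
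Let $Z$ be the set of objects that expire before round $j$. On $\Ev$ we have $w(Z)\le AW/\tau$. Let $Q$ be the event that no object of $Z$ is called in any of the rounds $0,\dots,j-1$.

The run looks at the draws of an object in a round only if the object is live when its turn comes. Condition on all draws and marks that the run looks at through round $j$. This determines $Z$ and whether $\Ev$ holds, and the other draws keep their product distribution. An object of $Z$ was not called while it was live, since it would then have been inserted. As $p_i\le1/2$ for $i<j$, the conditional probability of $Q$ is at least
\[
\prod_{i<j}(1-p_i)^{w(Z)}\ge e^{-2p_jw(Z)} .
\]
Since $p_jW/\tau=2^j/k^3$, it follows that
\begin{equation}\label{step1}
\Pr[\Ev]\le \exp(2A\cdot2^j/k^3)\,\Pr[\Ev\cap Q].
\end{equation}

\noindent\emph{Step 2: what the frozen families say about the draws.}
From now on $i$ ranges over $i_0<i\le j$. Let $\C_i$ be the family frozen in round $i$, let $\vec\C=(\C_i)_i$, and put
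\[
B_i=\bigcup_{i'<i}D(\C_{i'}),\qquad X_i=\bigcup_{i'<i}\ell(\C_{i'}),\qquad
D_i=D(\C_i)\setminus B_i,\qquad K_i=\ell(\C_i)\setminus X_i .
\]
The defining objects of a frozen configuration are inserted. Its conflicting objects are never inserted: none was inserted before it was frozen, and none is live afterwards. So all the sets $D_i$ and $K_i$ are pairwise disjoint, and $B_i\cap X_i=\emptyset$. On $\Ev$, each $\C_i$ is admissible for $(B_i,X_i,8\cdot2^i)$.

Every object of $D_i$ is called in some round up to $i$. We claim that on $Q$ no $y\in K_i$ is called in round $i-1$. When its turn came in that round, $y$ had not been inserted. It had not been blocked, because $y\notin X_i$. If it was live, it was not called, since it is never inserted. If it had expired, it was not called, by $Q$.

Let $G(\vec\C)$ be the set of outcomes of the draws with these two properties for every $i$. For a fixed sequence $\vec\C$ as above, independence between objects gives
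\begin{equation}\label{step2}
\Pr[G(\vec\C)]\le\prod_i\Big(e^{-p_iw(K_i)/2}\prod_{x\in D_i}\min\{1,2p_iw(x)\}\Big).
\end{equation}

\noindent\emph{Step 3: the marks.}
Fix the outcome $\gamma$ of all the draws. The run is then determined by $\vec\C$, because $\vec\C$ gives the result of every inspection. Each inspection looks at pairs $(t,m)$ that have not been looked at before. So, given the past, an inspection in round $i$ with live list $L$ freezes with probability at most
\[
a_iw(L)\le\frac{8a_i}{p_i}\,e^{p_iw(L)/8}=z\,e^{p_iw(L)/8},\qquad\text{where } z=\frac{8k}{\tau}.
\]
It does not freeze with probability at most $e^{-a_iw(L)}$.

Let $F_i$ be the weight blocked in round $i$. The live lists of frozen configurations are disjoint, so $F_i$ is the sum of their weights, and $F_i\le w(K_i)$. Let $U$ be the sum of $w(L)$ over the inspections of round $j$ that do not freeze. Multiplying the conditional probabilities,
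\[
\Pr[\vec\C\mid\gamma]\le e^{-a_jU}\prod_i z^{|\C_i|}e^{p_iF_i/8}.
\]
We have $\Phi_j-\Phi_{j-1}=U+(1+kW/n)F_j$. Also $1+kW/n\le k^2W/(8n)=p_j/(8a_j)$, as $k\ge16$. On $\Ev$, therefore, $a_jU+p_jF_j/8>a_j\theta_j$. Whenever the pair $(\gamma,\vec\C)$ gives a run in $\Ev$, we obtain
\begin{equation}\label{step3}
\Pr[\vec\C\mid\gamma]\le e^{-a_j\theta_j}\prod_i z^{|\C_i|}e^{p_iw(K_i)/4}.
\end{equation}
The right side no longer depends on $\gamma$.

\medskip\noindent\emph{Step 4: summation.}
If $(\gamma,\vec\C)$ gives a run in $\Ev\cap Q$, then $\gamma\in G(\vec\C)$. So \eqref{step2} and \eqref{step3} give
\[
\Pr[\Ev\cap Q]\le e^{-a_j\theta_j}\sum_{\vec\C}\ \prod_i z^{|\C_i|}\,\pi_i(\C_i\mid B_i,X_i),
\]
where each $\C_i$ is admissible for $(B_i,X_i,8\cdot2^i)$. Sum over $\C_j$ first, then over $\C_{j-1}$, and so on. By Lemma~\ref{count}, the sum over $\C_i$ is at most $2\exp(16^dz\,M(9\cdot2^i))$, whatever the earlier families are.

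By the definition of $\theta_j$,
\[
a_j\theta_j\ \ge\ \frac{2^j}{k^2\log n}+16^dz\sum_{i}M(9\cdot2^i).
\]
Hence $\Pr[\Ev\cap Q]\le2^j\exp(-2^j/(k^2\log n))$. With \eqref{step1},
\[
\Pr[\Ev]\le n\exp\Big(-\frac{2^j}{k^3}\Big(\frac{k}{\log n}-2A\Big)\Big)\le\exp(-2^j/k^3).
\]
The last step uses $k/\log n\ge2A+2$ and $2^j/k^3\ge k\ge\ln n$.
\end{proof}

\section{Choosing the early rounds}\label{sec:poll}

The exponent in Lemma~\ref{round} doubles from one round to the next. Taking the better of two independent seeds also doubles the exponent of the failure probability. This suggests the following recursive procedure, defined for $i_0\le j\le i_1$.

\begin{quote}
$\textsc{Seed}(i_0)$ returns a fresh seed of depth $i_0$.

For $j>i_0$, $\textsc{Seed}(j)$ makes two independent calls to $\textsc{Seed}(j-1)$ and \emph{tests} both results. It keeps the one with the smaller test value, the first in case of a tie. It appends new independent choices for round $j$ and returns the result.
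\end{quote}

The test value of an irregular seed is $\infty$. For a regular seed, choose $2^jk^{10d}$ tokens independently and uniformly. The test value is $w(S)$ times the average of $\varphi(y)$ over their owners $y$, taken at the end of round $j-1$. Its mean is $\Phi_{j-1}$. By \eqref{range} and Hoeffding's inequality, its error exceeds $W/\log n$ with probability at most
\begin{equation}\label{test}
2\exp\big(-2^j/(18\log^2n)\big)\le\exp(-2^j/k^3).
\end{equation}
A test does not need a run on all of $S$. An object with no drawn token and no mark has no influence on any other object, so it can be left out unless it was sampled.

An \emph{attempt} calls $\textsc{Seed}(i_1)$ and performs the run on all of $S$ with this seed, making new independent choices after round $i_1$. It stops and \emph{fails} if the returned seed is irregular, or as soon as $\Phi>AW$ after an insertion has been processed. Otherwise it \emph{succeeds}.

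\begin{lemma}\label{attempt}
An attempt always takes $O(W)$ time. It fails with probability at most $\exp(-2n^{1-\varepsilon})$. If it succeeds, it returns a set $H\subseteq S$ with $w(H)\le An/k$, together with $\Pi^0(S\setminus H)$.
\end{lemma}

\begin{proof}
The time bound is proved in the Appendix. The set $H$ consists of the dropped objects, and its weight is bounded by \eqref{dropped}.

Put $\beta_{i_0}=A_0W$ and $\beta_j=\beta_{j-1}+\theta_j+2W/\log n$. By \eqref{thetas}, $\beta_j\le AW$ for all $j\le I$. Call a seed of depth $j$ \emph{good} if it is regular and $\Phi_j\le\beta_j$. An attempt whose complete seed is good succeeds.

For $j>i_0$, let $\mathcal B_j$ be the set of seeds of depth $j$ that are regular through round $j-1$ and have $\Phi_{j-1}\le\beta_j-\theta_j$, but are not good. Write $\mu_j=2^{j-i_0}$, so that $2^j/k^3=k\mu_j$. A seed in $\mathcal B_j$ either has an irregular round $j$ or is covered by Lemma~\ref{round}. So a fresh seed lies in $\mathcal B_j$ with probability at most $2e^{-k\mu_j}$.

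Our seeds are not fresh, but their bias is small. The winner of a comparison takes a given value only if one of the two competitors does. By induction, $\textsc{Seed}(j)$ returns any given seed with at most $2^{j-i_0}\le n$ times its fresh probability. The factor $n$ remains valid after independent rounds are appended. Hence, for every $j$, our seed of depth $j$ lies in $\mathcal B_j$ with probability at most $2ne^{-k\mu_j}$.

Let $g_j$ be the probability that the result of $\textsc{Seed}(j)$ is not good. We claim that $g_j\le\frac12e^{-\mu_j}$. By Lemma~\ref{opening}, $g_{i_0}\le\frac1{10}+\frac1{20}<\frac1{2e}$.

Let $j>i_0$. Suppose that at least one competitor is good and that no test of a regular competitor errs by more than $W/\log n$. Then the winner is regular and has
\[
\Phi_{j-1}\le\beta_{j-1}+2W/\log n=\beta_j-\theta_j .
\]
Its extension is therefore good or lies in $\mathcal B_j$. Using \eqref{test},
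\[
g_j\le g_{j-1}^2+(2+2n)e^{-k\mu_j}\le\tfrac14e^{-\mu_j}+\tfrac14e^{-\mu_j},
\]
which proves the claim.

For $j>i_1$, a good seed of depth $j-1$ likewise extends to a seed that is good or lies in $\mathcal B_j$. So the attempt fails with probability at most
\[
g_{i_1}+\sum_{j>i_1}2ne^{-k\mu_j}\le e^{-\mu_{i_1}} .
\]
Finally, $\mu_{i_1}=n/k^{16d+4}\ge n/k^{20d}\ge4^{-20d}n^{1-20\varepsilon/21}\ge2n^{1-\varepsilon}$.
\end{proof}

\section{Recovering the dropped objects}\label{sec:vote}

We have no tail bound for the cost of inserting the dropped objects at the end of a run. Instead we read $\Pi^0(S)$ off several incomplete structures. Let $h=\lceil84d/\varepsilon\rceil$ and $P=2dh+1$.

\begin{quote}
Give every object weight $1$, and perform $P$ \emph{passes}. In each pass, make independent attempts until one succeeds. Record $\Pi^0(S\setminus H)$, and multiply the weight of each object of $H$ by $\sqrt k$.

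Output the configurations that were recorded in more than $h$ passes.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{main}]
The weights remain integers, since $k$ is a power of $4$. A pass raises the total weight by at most $An/\sqrt k$. As $PA\le\sqrt k$, the total never exceeds $2n$, and Lemma~\ref{attempt} applies throughout.

An object dropped in $m$ passes ends with weight $k^{m/2}\le2n$. Thus $m\le2\log(2n)/\log k\le h$.

If $\sigma\notin\Pi^0(S)$, pick $y\in\ell(\sigma)$. Then $\sigma$ can be recorded only in passes that drop $y$, and there are at most $h$ of these. If $\sigma\in\Pi^0(S)$, it is recorded in every pass that drops no object of $D(\sigma)$. There are at least $P-dh\ge h+1$ such passes. So the output is always $\Pi^0(S)$. The votes are counted by radix sorting the names, in time $O(n+M(n))=O(W)$.

Given the past, each attempt fails with probability at most $q=\exp(-2n^{1-\varepsilon})$. Let $f=\lceil t\rceil$. The probability of at least $f$ failures before the $P$-th success is at most
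\[
\binom{P+f-1}{f}q^f\le(Pq)^f\le\exp(-t\,n^{1-\varepsilon}).
\]
Otherwise there are fewer than $P+f$ attempts, and they take $O(tW)$ time in total.
\end{proof}

\noindent{\bf Remark.} Since $P>2dh$, any two configurations of $\Pi^0(S)$ are recorded together in some pass. If the routine maintains an adjacency relation that depends only on the two configurations, such as sharing a vertical wall, the adjacencies of the output can be copied from the passes.

\section{Application to Voronoi diagrams and related problems}\label{sec:appl}

Many RIC algorithms are stated with a history graph \cite{BDSTY92} that has the following properties.
\begin{itemize}
\item A conflict can be tested in $O(1)$ time.
\item Given the destroyed configurations, the structure is repaired in time linear in their number.
\item Each destroyed configuration receives $O(1)$ new configurations as children.
\item An object in conflict with a new configuration is in conflict with one of its parents.
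\end{itemize}
Such an algorithm gives a routine satisfying (i)--(iii): test each object on the list of a destroyed configuration against the children of that configuration. If a few objects are needed to initialize the structure, we fix them in advance and omit them from $S$.

\begin{coro}\label{apps}
Fix $\varepsilon>0$. Assume general position and objects of constant complexity, with the usual primitive operations taking constant time. Each structure below can be computed by a Las Vegas algorithm within the stated time, with probability at least $1-\exp(-n^{1-\varepsilon})$.
\begin{enumerate}
\item The abstract Voronoi diagram of $n$ sites, in the model of \cite{KMM93}, in time $O(n\log n)$.
\item The union of $n$ pseudo-disks in time $O(n\log n)$, and the union of $n$ triangles with angles bounded below by a constant in time $O(n\log n\log^*n)$.
\item The trapezoidal map of $n$ non-crossing segments in time $O(n\log n)$, and of $n$ arbitrary segments in time $O(n^2)$.
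\item The convex hull of $n$ points in a fixed dimension $m$, in time $O(n\log n+n^{\lfloor m/2\rfloor})$. In particular, a planar Delaunay triangulation takes time $O(n\log n)$.
\end{enumerate}
\end{coro}

\begin{proof}
In each case we name a standard routine and a bound on $M$, and apply Theorem~\ref{main}.

In 1, the configurations are the Voronoi edges, each described by a constant number of sites, and $M(r)=O(r)$. Klein, Mehlhorn and Meiser \cite{KMM93} give a history graph as above. Its only primitive is the diagram of five sites.

In 2 and 3, the configurations are the trapezoids of a vertical decomposition. In 2 we decompose the complement of the union. An insertion cuts each destroyed trapezoid into $O(1)$ pieces, deletes any covered pieces, and merges pieces across the walls that disappear. This gives the four properties. We have $M(r)=O(r)$ for pseudo-disks \cite{KLPS86} and $M(r)=O(r\log^*r)$ for the triangles \cite{ABES14}. For segments, $M(r)$ is $O(r)$ and $O(r^2)$ respectively.

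In 4, a configuration is a ridge together with its two facets. It conflicts with the points beyond either facet \cite{CS89,BDSTY92}. A point beyond a new facet conflicts with the destroyed configuration at the horizon ridge of that facet, so each destroyed configuration needs at most $m$ children. The upper bound theorem gives $M(r)=O(r^{\lfloor m/2\rfloor})$. Delaunay triangulations follow by lifting to a paraboloid.
\end{proof}

\subsection{Comparison with earlier bounds}

The estimate of \cite{CMS93} says that the number of configurations created exceeds $\beta$ times its natural bound with probability at most $(e/\beta)^\beta/e$. For constant $\beta$ this does not tend to zero with $n$. The estimate of \cite{MSW93} for $n$ segments with $m$ crossings is $\exp(-\Omega(m/(n\log n)))$, and needs $m\ge n\log n\log\log\log n$. For Delaunay triangulations and non-crossing segments, Sen \cite{Sen} obtains inverse polynomial probability at work $O(n\log^2n)$. Gudmundsson and Seybold \cite{GS21} state $O(n\log n)$ bounds with inverse polynomial failure probability for three history-based structures of linear size. All these results concern unmodified algorithms, and we use none of them.

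The amplification method of \cite{GM16} needs a fast test of the random choices, designed for the problem at hand, and loses polylogarithmic factors. Here only the early rounds are tested. The late rounds are controlled by freezing alone, and the loss is a constant factor.

For the problems in items 3 and 4, deterministic algorithms with the same time bounds are known, notably Chazelle's for convex hulls \cite{Ch93}. The interest there lies in the method. Klein's deterministic algorithm for abstract Voronoi diagrams \cite{Kl89} covers a narrower class than \cite{KMM93}. For items 1 and 2 we know of no earlier tail estimate of comparable strength.

\section{Can we go further}\label{sec:further}

For structures of linear size there is little room left in the exponent. Consider a Las Vegas algorithm that uses $O(\log n)$ random bits per step and is stopped after $O(n\log n)$ steps. On any input, it either never fails or fails with probability at least $2^{-O(n\log^2n)}$. In that model a bound of $\exp(-n^{1+\varepsilon})$ would amount to a deterministic algorithm. We do not know whether $\exp(-\Omega(n))$ can be reached in the setting of Theorem~\ref{main}.

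The theorem has three restrictions. First, it uses the worst-case size $M(r)$, so it does not give the output-sensitive bound $O(n\log n+m)$ for segments with $m$ crossings. Dropping and reweighting both change the distribution of the inserted set, and a bound for uniform samples does not survive this. Second, the algorithm needs the whole input in advance, and it produces no single history graph for $S$. Third, the constants are large. It would be interesting to know whether a simpler freezing rule is useful in practice.

\begin{thebibliography}{99}
\bibitem{AV94} D. Aldous and U. Vazirani. ``Go with the winners'' algorithms. In \emph{Proc. 35th FOCS}, 1994.
\bibitem{AGMKW96} H. Alt, L. Guibas, K. Mehlhorn, R. Karp and A. Wigderson. A method for obtaining randomized algorithms with small tail probabilities. \emph{Algorithmica} 16, 1996.
\bibitem{ACR03} N. Amenta, S. Choi and G. Rote. Incremental constructions con BRIO. In \emph{Proc. 19th SoCG}, 2003.
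\bibitem{ABES14} B. Aronov, M. de Berg, E. Ezra and M. Sharir. Improved bounds for the union of locally fat objects in the plane. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{BDSTY92} J.-D. Boissonnat, O. Devillers, R. Schott, M. Teillaud and M. Yvinec. Applications of random sampling to on-line algorithms in computational geometry. \emph{Discrete Comput. Geom.} 8, 1992.
\bibitem{Ch93} B. Chazelle. An optimal convex hull algorithm in any fixed dimension. \emph{Discrete Comput. Geom.} 10, 1993.
\bibitem{CF90} B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica} 10, 1990.
\bibitem{Cl95} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{CMS93} K. L. Clarkson, K. Mehlhorn and R. Seidel. Four results on randomized incremental constructions. \emph{Comput. Geom.} 3, 1993.
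\bibitem{CS89} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{GM16} O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. In \emph{Proc. 57th FOCS}, 2016. arXiv:1509.08123.
\bibitem{GS21} J. Gudmundsson and M. P. Seybold. A tail estimate with exponential decay for the randomized incremental construction of search structures. arXiv:2101.04914, 2021.
\bibitem{KLPS86} K. Kedem, R. Livne, J. Pach and M. Sharir. On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles. \emph{Discrete Comput. Geom.} 1, 1986.
\bibitem{Kl89} R. Klein. \emph{Concrete and Abstract Voronoi Diagrams}. LNCS 400, Springer, 1989.
\bibitem{KMM93} R. Klein, K. Mehlhorn and S. Meiser. Randomized incremental construction of abstract Voronoi diagrams. \emph{Comput. Geom.} 3, 1993.
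\bibitem{MSW93} K. Mehlhorn, M. Sharir and E. Welzl. Tail estimates for the efficiency of randomized incremental algorithms for line segment intersection. \emph{Comput. Geom.} 3, 1993.
\bibitem{Mu90} K. Mulmuley. A fast planar partition algorithm, I. \emph{J. Symbolic Comput.} 10, 1990.
\bibitem{RS92} J. H. Reif and S. Sen. Optimal parallel randomized algorithms for three-dimensional convex hulls and related problems. \emph{SIAM J. Comput.} 21, 1992.
\bibitem{Sen} S. Sen. On tail estimates for randomized incremental construction. arXiv:1808.02356, 2018. Conference version: A unified approach to tail estimates for randomized incremental construction, in \emph{Proc. 36th STACS}, 58:1--58:16, 2019.
\end{thebibliography}

\section{Appendix}

We prove that an attempt always takes $O(W)$ time. A table from tokens to their owners is built first, in $O(n)$ time.

\paragraph{Cost of the routine.}
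Consider a run on a set $Y\subseteq S$. Let $N$ be the value of $\sum_{y\in Y}(c_0(y)+c(y))$ just before its last insertion. An edge that is present at the start of an insertion ends at a live object. So it is either one of the at most $b|Y|$ initial edges, or it has been counted in $N$.

Each edge is destroyed at most once. By (i) and (ii), the start and all the insertions take $O(1+|Y|+N)$ time. This also bounds the number of configurations and edges ever created, including those of the last insertion. It therefore bounds the time for scanning the new lists and, by (iii), for all discards.

\paragraph{Generating seeds.}
For rounds up to $i_1$ we store only the drawn tokens and the marked pairs. The gap from one to the next is geometric. It is obtained from one uniform real by binary search, in $O(\log^2n)$ time. We stop as soon as a limit for regularity is exceeded, and flag the seed as irregular. The contents of an irregular seed are never used, so the analysis may regard them as fully generated. The choices made in one call of $\textsc{Seed}(j)$, excluding its recursive calls, cost $O(k2^j\log^2n)$.

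\paragraph{Tests.}
To test a regular seed in $\textsc{Seed}(j)$, let $Y$ consist of the owners of the drawn tokens, of the marked pairs, and of the sampled tokens. Then $|Y|=O(2^jk^{10d})$. Perform the run on $Y$ alone, through round $j-1$.

Only objects of $Y$ are called in these rounds, and only objects of $Y$ can cause a freezing. The new configurations and their lexicographic order depend only on the sequence of insertions. By induction, this run and the run on $S$ have the same insertions, the same freezings, and the same counters and status for every object of $Y$. So it yields the test value.

We use comparison sorting for the new configurations and binary search for the marks. By \eqref{range}, the test takes time $O(2^jk^{15d}(W/n)\log n)$. There are $2^{i_1-j}$ calls of $\textsc{Seed}(j)$. The whole tournament therefore takes time
\[
O\big(2^{i_1}k^{15d}(W/n)\log^2n\big)=O\big(W\log^2n/k^d\big)=O(W).
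\]

\paragraph{The run on $S$.}
Before each insertion we have $N\le\Phi\le AW$, so the routine costs $O(W)$. Going through the tokens costs $O(n)$ per round, and $O(n\log n)=O(W)$ in total.

In a round $i\le i_1$, each object keeps a pointer into the sorted list of its marked counter values. In a later round, whether $y$ has a mark at a given counter value is decided when first needed, by one coin of probability $1-(1-a_i)^{w(y)}$, and the outcome is stored. These probabilities are computed in $O(w(S))$ time per round. In both cases the marks cost $O(1)$ per new edge, apart from $O(n)$ per round.

It remains to avoid a logarithmic factor for sorting. In the opening the order of the new configurations has no effect. After a later insertion, we first count the new edges $e(y)$ of each object $y$ that has any. We then check whether some such $y$ has a mark at one of the values $c(y)+1,\dots,\min\{\tau,c(y)+e(y)\}$.

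If there is no such mark, nothing is frozen and the order again has no effect. If there is one, some configuration will be frozen, and we radix sort the names in base $k$. A name has $O(1)$ digits, so this costs $O(k)$ plus $O(1)$ per new configuration. Every freezing raises $\Phi$ by at least $kW/n$, so at most $An/k+1$ sorts take place. Their overhead is $O(n)$, and the attempt takes $O(W)$ time in all.

\end{document}
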